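# The Price of Local Process Migration Beyond Trees: Hyperbolicity and a Square-Root Radius Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—On a tree network, communicating processes reach a placement of minimum communication cost by repeatedly making beneficial group migrations between neighboring nodes. We determine how much of this survives on other networks, with hop distances and no capacities, when each migration is confined to a ball of radius $r$. The answer is governed by Gromov hyperbolicity. If the hyperbolicity exceeds a constant times $r^2$, migration can stop at positive cost although the optimum is zero. Conversely, suppose the network is $\delta$-hyperbolic with degree at most $\Delta$ and diameter $D$, and put $\omega=\delta\log_2(2\delta\log_2\Delta)$. Once $r$ exceeds a constant times $\omega$, migrations that each take one minimum cut guarantee the ratio $O(\omega)\,e^{O(\omega D/r^2)}$. We also construct networks of degree 7 and hyperbolicity $O(\delta)$ on which the ratio is $\Omega(1)\,e^{\Omega(\delta D/r^2)}$ for $r\ge\delta$, even if a whole ball may be rearranged arbitrarily. Thus, for bounded degree and hyperbolicity, a radius of order $\sqrt D$ is sufficient for a constant ratio and is necessary in the worst case.**

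## I. INTRODUCTION

The network traffic of a distributed application depends on where its processes run. A central planner can optimize the placement, but it must collect the whole application graph. A more scalable approach lets each node examine the processes near it and migrate some of them whenever this lowers the cost. The difficulty is that such a procedure may stop at a poor placement.

Tziritas, Khan, Xu and Hong [1] showed that this does not happen on trees. In their distributed reassignment algorithm (DRA), a node uses a minimum cut to choose a group of processes and sends it to a neighbor. When no such migration is beneficial, the placement is optimal. Their guarantee is restricted to trees, and they leave other network structures for future work.

We address the following problem: *on which networks does every placement that cannot be improved locally have nearly minimum cost, and how large must the local neighborhood be?*

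We call the worst ratio between the cost of such a placement and the optimum the *price of locality*. Throughout, distances are hop counts, every node can host any number of processes, and a migration is accepted only if it lowers the true cost. Let $r$ be the migration radius, $D$ the diameter, $\delta\ge1$ a bound on the hyperbolicity and $\Delta\ge2$ a bound on the degree. Put
$$\omega=\delta\log_2(2\delta\log_2\Delta).$$
Our results are the following, where $C$ is a universal constant.

1. If $r\ge C\omega$, the price of locality is at most $C\omega\,e^{C\omega D/r^2}$, even when each migration has a single destination and is found by one minimum cut (Theorem 1). If also $r\ge\sqrt{\omega D}$, then logarithmically many random sequential activations per node give expected ratio $O(\omega)$ (Theorem 2).
2. On *every* network whose hyperbolicity exceeds $Cr^2$, the price is infinite (Theorem 3).
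3. For $r\ge\delta$, some networks of degree at most 7 and hyperbolicity $O(\delta)$ have price $\Omega(1)\,e^{\Omega(\delta D/r^2)}$ (Theorem 4). Without a degree bound, a radius $\Omega(\log\log\Delta)$ can be needed for a finite price even at constant hyperbolicity (Theorem 5).

Consequently, a family of bounded-degree networks has finite price at some fixed radius if and only if its hyperbolicity is bounded. For bounded degree and hyperbolicity, the worst-case price is $\Theta(1)\,e^{\Theta(D/r^2)}$ once $r$ exceeds a constant. If in addition the network has $N$ nodes and diameter $O(\log N)$, a constant ratio is obtained from neighborhoods of only $2^{O(\sqrt{\log N})}$ nodes.

Section II discusses related work and Section III gives the model. Section IV describes the algorithm, and Section V proves its approximation and convergence guarantees. Section VI proves the lower bounds, and Section VII concludes.

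## II. RELATED WORK

The placement problem is also known as multifacility location or minimum 0-extension. Minimum cuts solve it on two nodes [2] and on trees [3], [4]. The agreement of local and global optimality on trees is a form of discrete convexity [4], [5]. Hirai [6] extended this convexity to orientable modular graphs, which are exactly the polynomially solvable networks unless P = NP [6], [7]. His descent steps may move processes all over the network at once, so they are not local in our sense.

Linear programming gives an $O(\log N/\log\log N)$-approximation on general networks [8], and a constant approximation on metrics with good padded decompositions [9], [10]. Krauthgamer and Lee [11] developed decompositions and algorithms for hyperbolic spaces of bounded local geometry. We therefore claim no new centralized approximation ratio. Our subject is the quality of *every local optimum*.

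The closest local search method is the expansion move of Boykov, Veksler and Zabih [12], in which any set of processes may move to one node. For hop distances its guarantee is $2D$. Our migration is an expansion move restricted to a ball. Gupta and Tardos [13] and Kumar [14] obtained better guarantees from richer moves, which again involve processes throughout the network. Like these works, we analyze a local optimum by averaging over test moves built from an optimal solution.

Hyperbolicity is due to Gromov [15], and negative curvature has been reported in measured communication networks [16]. We borrow several tools from this area. Lemma 1 is the usual estimate for a visual or uniformized metric [17], [18]. Lemmas 2 and 3 are a quantitative variant of Mineyev's averaged geodesics [19], with exponential weights of the kind used for padded decompositions. The geometric half of Theorem 3 is the classical implication from a linear isoperimetric inequality to hyperbolicity [15], [17]; a quadratic bound for graphs appears in [20]. Theorem 5 uses the horoballs of Groves and Manning [21].

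To our knowledge, the following contributions are new:

- a guarantee for spatially local migration on all hyperbolic networks;
- the characterization, at bounded degree, of the families on which a fixed radius gives a finite guarantee;
- the matching bounds in terms of $D/r^2$, and hence the threshold $\sqrt D$.

## III. SYSTEM MODEL AND PROBLEM FORMULATION

### A. System Model

The network is a finite connected graph $G$ with node set $V$, $|V|=N$, hop distance $d$ and diameter $D$. We write $B(z,r)=\{x:d(x,z)\le r\}$ and $a^+=\max\{a,0\}$. A *geodesic* is a shortest path.

As in [1], an application consists of *real* processes, which may be placed anywhere, and *virtual* processes, one fixed at each node. Processes $i$ and $j$ exchange traffic $c_{ij}=c_{ji}\ge0$.

The Gromov product with base node $o$ is $(x|y)_o=\frac12\big(d(o,x)+d(o,y)-d(x,y)\big)$. The network is *$\delta$-hyperbolic* if, for all nodes $o,x,y,z$,
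$$(x|y)_o\ge\min\{(x|z)_o,(z|y)_o\}-\delta. \tag{Eq. 1}$$
Equivalently, of the three ways to split four nodes into two pairs, the two largest sums of distances differ by at most $2\delta$. The *hyperbolicity* is the least such $\delta$. It is zero for trees.

### B. Problem Formulation

A placement $f$ maps processes to nodes and respects the fixed locations. Execution cost does not depend on the placement in this model, so we minimize
$$\mathrm{cost}(f)=\sum_{\{i,j\}}c_{ij}\,d(f(i),f(j)). \tag{Eq. 2}$$
The minimum is denoted by OPT. For an integer $r\ge1$ we consider two kinds of migration.

*Pull:* a set of real processes hosted in $B(z,r)$ moves to the node $z$.

*Regional migration:* the real processes hosted in some ball $B(z,r)$ are reassigned to arbitrary nodes of that ball.

A migration of DRA is a pull of radius 1, and every pull is a regional migration. A placement is *stable* for a kind of migration if no migration of that kind lowers its cost.

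The *price of locality* is the least $A\in[1,\infty]$ such that $\mathrm{cost}(f)\le A\cdot\mathrm{OPT}$ for every application and every stable $f$. It is infinite if some stable placement has positive cost while $\mathrm{OPT}=0$. We denote the two prices by $\rho^{\rm pull}_r(G)$ and $\rho^{\rm reg}_r(G)$. Clearly
$$\rho^{\rm reg}_r(G)\le\rho^{\rm pull}_r(G).$$
We prove upper bounds for pulls and lower bounds for regional migrations, so each bound applies to both.

## IV. REGIONAL PULL ALGORITHM (RPA)

### A. Pull Mechanism

The best pull to $z$ is found as in [12]. Let $\xi_i\in\{0,1\}$ indicate whether process $i$ moves. We fix $\xi_i=0$ for virtual processes and for processes outside $B(z,r)$.

For a pair $i,j$, put $\alpha_i=d(f(i),z)$, $\alpha_j=d(f(j),z)$ and $\ell=d(f(i),f(j))$. Checking the four cases shows that their distance after the pull is
$$\frac{\ell+\alpha_i-\alpha_j}{2}(1-\xi_i)+\frac{\ell+\alpha_j-\alpha_i}{2}(1-\xi_j)+\frac{\alpha_i+\alpha_j-\ell}{2}\,|\xi_i-\xi_j|.$$
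The coefficients are nonnegative by the triangle inequality. Up to a constant, the new cost is therefore the capacity of a cut in a graph with two terminals and one vertex for each real process in the ball.

Let $g_z(f)\ge0$ be the largest cost reduction obtainable by a pull to $z$.

### B. Operation of the Algorithm

When node $z$ is activated, it computes its best pull and performs it if $g_z(f)>0$. It needs only the traffic of the processes in $B(z,r)$, and the distances from nodes of that ball to the hosts of their partners. It does not need to know $\delta$, and it uses none of the objects constructed in Section V.

Pulls whose groups are disjoint and exchange no traffic have additive benefits, so they may run concurrently. Our convergence bound is stated for pulls executed one at a time.

## V. APPROXIMATION AND CONVERGENCE

The idea is easiest to see on a path. Suppose all processes in a window of length $R$ advance to its front end. This collapses $R$ links and stretches the link behind the window by $R$. When we sum over all windows, the two effects cancel on each link.

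Now give larger weights to windows farther from the destination. Each link then gains about $R^2$ times the slope of the weights. In a hyperbolic network the cancellation fails by $O(\omega)$ times the weight. Weights growing at the exponential rate $\omega/r^2$ overcome this error, and over distance $D$ they grow by $e^{O(\omega D/r^2)}$.

In this section $\delta\ge1$, $\Delta\ge2$, and $O(\cdot)$ hides only universal constants. Fix a root $o$, and write $|x|=d(o,x)$, $(x|y)=(x|y)_o$ and $V_s=\{z:|z|=s\}$.

### A. Averaged Routes

Geodesics with adjacent endpoints may be disjoint. We replace them by averaged routes that depend stably on their endpoints.

**Lemma 1.** *Let $q=2^{-1/(2\delta)}$. Give each link $vv'$ the length $q^{(v|v')}$, and let $d^*$ be the resulting shortest-path metric. Then $d^*(x,y)\le10\delta\,q^{(x|y)}$. If $x\ne y$, then $q^{(x|y)}\le2d^*(x,y)$.*

**Proof.** Put $p=(x|y)$ and $j_0=|x|-p$, and let $v_0,v_1,\dots$ be a geodesic from $x$ to $y$. The triangle inequality, applied from both ends, gives $|v_j|\ge p+|j-j_0|$. Hence $(v_j|v_{j+1})\ge p-\frac12+|j+\frac12-j_0|$. Since $1-q\ge1/(4\delta)$, the new length of this geodesic is at most $2q^{p-1/2}/(1-q)\le10\delta q^p$.

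For the second claim, we show by induction on the number of links that a nonempty path from $x$ to $y$ of new length $L$ satisfies $q^{(x|y)}\le2L$. Choose a link $vv'$ of the path such that the parts before and after it each have length at most $L/2$. Two applications of Eq. 1 give
$$q^{(x|y)}\le2\max\{q^{(x|v)},q^{(v|v')},q^{(v'|y)}\}.$$
The middle term is at most $L$. An outer term is at most $L$ by induction if its part is nonempty. If the part is empty, the term is at most the middle one, since $(v|v)\ge(v|v')$ and likewise for $v'$. □

**Lemma 2.** *There are an integer $w=O(\omega)$ with $w\ge2\delta$, and functions $\mu_x:V\to[0,1]$ for $x\in V$, such that:*

*(a) $\mu_x$ has mass one on $V_s$ for $0\le s\le|x|$, and vanishes on $V_s$ for $s>|x|$;*

*(b) if $\mu_x(z)>0$, then $d(x,z)\le|x|-|z|+w$;*

*(c) if $g=(x|y)-s\ge w$, then $\sum_{z\in V_s}|\mu_x(z)-\mu_y(z)|\le e^{-2g/w}/w$.*

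**Proof.** Put
$$\gamma=2\delta\log_2(40\delta),\qquad b=\Delta^{2\gamma+2\delta+1},\qquad\beta=\ln(b+1),\qquad\varepsilon_s=10\delta q^s.$$
For $s\le|x|$ and $z\in V_s$, define
$$m_x(z)=\exp\!\big(\beta\,(2-d^*(x,z)/\varepsilon_s)^+\big)-1.$$
Let $M_x$ be the sum of $m_x$ over $V_s$, and put $\mu_x=m_x/M_x$ on $V_s$.

Let $z_0\in V_s$ lie on a geodesic from $o$ to $x$. Then $(x|z_0)=s$, so $d^*(x,z_0)\le\varepsilon_s$ by Lemma 1. Thus $M_x\ge b$, and (a) holds.

If $m_x(z)>0$, Lemma 1 gives $(x|z)\ge s-\gamma$. Hence $d(x,z)\le|x|-s+2\gamma$. By Eq. 1 we also have $(z|z_0)\ge s-\gamma-\delta$, that is, $d(z,z_0)\le2\gamma+2\delta$. So $m_x$ is positive on at most $b$ nodes of $V_s$.

Let $g=(x|y)-s\ge0$. Then $d^*(x,y)/\varepsilon_s\le q^g$, so
$$|m_x(z)-m_y(z)|\le\beta q^g\,(m_x(z)+m_y(z)+1).$$
Summing over the two supports in $V_s$ gives
$$\|m_x-m_y\|_1\le\beta q^g(M_x+M_y+2b)\le4\beta q^g\max\{M_x,M_y\}.$$
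The normalized vectors differ by at most $2\|m_x-m_y\|_1/\max\{M_x,M_y\}\le8\beta q^g$.

Finally, $\beta=O(\delta\log(2\delta)\log\Delta)$. For a sufficiently large universal $K_0$, the integer $w=\lceil K_0\omega\rceil$ therefore satisfies $w\ge2\gamma$ and $8e^2\beta w\,q^w\le1$. The first inequality gives (b) and $w\ge2\delta$. The second gives (c), since $q^ge^{2g/w}$ is decreasing in $g$. □

Define
$$\nu_{xy}(z)=|\mu_x(z)-\mu_y(z)|,\qquad E(i)=e^{-i^+/w}.$$
We regard $\nu_{xy}$ as a measure on $V$. It behaves like a geodesic from $x$ to $y$ carrying one unit of mass per hop.

**Lemma 3.** *Let $u=d(x,y)$. There is a decomposition $\nu_{xy}=\sum_{j\in J}\sigma_j+\sigma$ into nonnegative measures, where $J$ contains all but at most $2w+1$ of the integers $0,\dots,u$, such that:*

*(a) each $\sigma_j$ has mass one, and every $z$ in its support satisfies $|d(x,z)-j|\le2w$ and $|d(z,y)-(u-j)|\le2w$;*

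*(b) $\sigma\{z:d(z,y)\ge u+i\}\le O(w)E(i)$ for every integer $i$; in particular, $\sigma$ has total mass $O(w)$.*

*Moreover, for adjacent nodes $x,x'$ and every integer $i$,*
$$\sum_{z:\ d(x,z)\ge\max\{i,3w\}}(d(x,z)+1)\,|\mu_x(z)-\mu_{x'}(z)|\le O(w)E(i). \tag{Eq. 3}$$

**Proof.** Put $p=(x|y)$ and $j_0=|x|-p\in[0,u]$. Let $z\in V_s$ with $\mu_x(z)>0$. Lemma 2(b) gives $(x|z)\ge s-w/2$, so Eq. 1 gives $(z|y)\ge\min\{s,p\}-w$. Consequently
$$d(z,y)\le\begin{cases}u-(|x|-s)+2w,&s\ge p,\\ u+(p-s)+2w,&s\le p.\end{cases} \tag{Eq. 4}$$
The same holds with $x$ and $y$ exchanged.

If $z\in V_s$ lies in the supports of both $\mu_x$ and $\mu_y$, then Eq. 1 gives $p\ge s-w$. Thus $\nu_{xy}=\mu_x+\mu_y$ on every level $s>p+w$. On such a level, name the restriction of $\mu_x$ as $\sigma_{|x|-s}$ and the restriction of $\mu_y$ as $\sigma_{u-|y|+s}$, whenever they are nonzero. The indices obtained are exactly the integers $j\in[0,u]$ with $|j-j_0|>w$. Part (a) follows from Lemma 2(b), Eq. 4 and $d(x,z)+d(z,y)\ge u$.

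Let $\sigma$ be the restriction of $\nu_{xy}$ to the levels $s\le p+w$. By Lemma 2, its mass on level $s$ is $O(1)E(p-s)$. By Eq. 4 and Lemma 2(b), its support on that level satisfies $d(z,y)\le u+2w+(p-s)^+$. Summing a geometric series gives (b).

For Eq. 3, take $z\in V_s$ in the support of $\mu_x$ or $\mu_{x'}$, and put $g=(x|x')-s$. Since $(x|x')\ge\max\{|x|,|x'|\}-1$, we have $d(x,z)\le g+w+2$. So only levels with $g\ge\max\{w,i-2w\}$ contribute. By Lemma 2(c), such a level contributes at most $(g+w+3)e^{-2g/w}/w\le4e^{-g/w}$. These terms sum to $O(w)E(i)$. □

### B. Test Pulls

A *rule* $\lambda$ is a family of functions $\lambda_z:V\times V\to[0,\infty)$, one for each node $z$, with two properties:

- $\lambda_z(x,y)>0$ implies $d(x,z)\le r$;
- $\lambda_z(y,y)>0$ implies $z=y$.

The value $\lambda_z(x,y)$ is the weight with which $z$ pulls a process that is now at $x$ and belongs at $y$. For adjacent $x,x'$ and adjacent $y,y'$, define
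$$S_\lambda(x,x';y)=\sum_z\Big[-\lambda_z(x,y)+(d(x,z)+1)\,|\lambda_z(x,y)-\lambda_z(x',y)|\Big],$$
$$T_\lambda(x;y,y')=\sum_z d(x,z)\,|\lambda_z(x,y)-\lambda_z(x,y')|.$$

**Lemma 4.** *Suppose a finite collection of rules satisfies $\sum_\lambda S_\lambda\le-1$ and $\sum_\lambda T_\lambda\le A$ for all arguments, and $\sum_\lambda\max\lambda\le B$. Then every placement $f$ of every application satisfies*
$$\mathrm{cost}(f)\le A\cdot\mathrm{OPT}+B\sum_zg_z(f).$$

**Proof.** Let $f^*$ be optimal. For a rule $\lambda$, a node $z$ and $\theta>0$, put $F(x,y)=z$ if $\lambda_z(x,y)>\theta$, and $F(x,y)=x$ otherwise. The placement $i\mapsto F(f(i),f^*(i))$ arises from $f$ by a pull to $z$; virtual processes stay in place. Its cost is at least $\mathrm{cost}(f)-g_z(f)$, and it equals $f$ when $\theta\ge\max\lambda$. Summing over $\lambda$ and $z$ and integrating over $\theta$, the total change of cost is at least $-B\sum_zg_z(f)$.

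We now bound this total from above. Let $x,x'$ be adjacent. The quantity $d(F(x,y),F(x',y))-1$ equals $-1$ if both are pulled, is at most $d(x,z)$ if exactly one is pulled, and is zero otherwise. Its integral over $\theta$, summed over $z$, is therefore at most $S_\lambda(x,x';y)$. For adjacent $y,y'$, the corresponding total of $d(F(x,y),F(x,y'))$ equals $T_\lambda(x;y,y')$.

Consider two processes at $x,\bar x$ in $f$ and at $y,\bar y$ in $f^*$. Choose a geodesic $P$ from $x$ to $\bar x$ and a geodesic $Q$ from $y$ to $\bar y$. By the triangle inequality,
$$d(F(x,y),F(\bar x,\bar y))-d(x,\bar x)\le\sum_{vv'\in P}\big[d(F(v,y),F(v',y))-1\big]+\sum_{vv'\in Q}d(F(\bar x,v),F(\bar x,v')).$$
After summation and integration, the right side is at most $-d(x,\bar x)+A\,d(y,\bar y)$. Multiplying by the traffic and summing over pairs bounds the total change by $-\mathrm{cost}(f)+A\cdot\mathrm{OPT}$. □

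Our basic rule pulls a process along its averaged route by less than $R$, to nodes at distance at least $\tau$ from its destination. For integers $6w\le R\le r$ and $\tau\ge3w$, put
$$\varphi(k)=\min\Big\{(R-k)^+,\ \frac{R}{3w}(k-3w)^+\Big\},\qquad\lambda^{\tau,R}_z(x,y)=\nu_{xy}(z)\,\varphi(d(x,z))\,\mathbf 1[d(z,y)\ge\tau].$$
This is a rule because $\nu_{yy}=0$. Its values are at most $R$.

**Lemma 5.** *Let $\lambda=\lambda^{\tau,R}$, $u=d(x,y)$ and $h=u+1-\tau$. Then*
$$S_\lambda(x,x';y)\le-h^+(R-h)^++O(wR)\,E(\tau-u), \tag{Eq. 5}$$
$$T_\lambda(x;y,y')\le O(wR^2)\big(E(\tau-u)\,\mathbf 1[u<\tau+R]+E(\tau)\big). \tag{Eq. 6}$$

**Proof.** For a node $z$, write $k=d(x,z)$, $k'=d(x',z)$ and $t=d(z,y)$. Since $|\nu_{xy}-\nu_{x'y}|\le|\mu_x-\mu_{x'}|$,
$$S_\lambda\le\sum_{z:\,t\ge\tau}\nu_{xy}(z)\big[-\varphi(k)+(k+1)|\varphi(k)-\varphi(k')|\big]+\sum_{z:\,t\ge\tau}(k+1)\varphi(k')\,|\mu_x(z)-\mu_{x'}(z)|.$$
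A nonzero term of the second sum has $k\ge3w$ and $k\ge\tau-u$. By Eq. 3, that sum is $O(wR)E(\tau-u)$.

For the first sum, put $\psi(k)=(2k+1-R)\mathbf 1[k\le R]$. The function $\varphi$ is $R/(3w)$-Lipschitz and equals $(R-k)^+$ for $k\ge6w$. Hence the bracket is at most
$$\psi(k)+4R\,\mathbf 1[k\le6w],$$
an expression of absolute value $O(R)$. Decompose $\nu_{xy}$ by Lemma 3. The measure $\sigma$ contributes $O(wR)E(\tau-u)$.

If $\tau>u+2w$, then no $\sigma_j$ contributes and $h\le0$, so Eq. 5 holds. Otherwise $E(\tau-u)\ge e^{-2}$, and it suffices to estimate the contribution of the $\sigma_j$ to within $O(wR)$.

Only $O(w)$ of the $\sigma_j$ meet the set $\{k\le6w\}$, so the term $4R\,\mathbf 1[k\le6w]$ contributes $O(wR)$. It remains to compare $\sum_z\sigma_j(z)\mathbf 1[t\ge\tau]\psi(k)$ with $\mathbf 1[u-j\ge\tau]\psi(j)$ for $0\le j\le u$.

- There are $O(w)$ indices with $j\notin J$, or $|j-R|\le2w$, or $|u-j-\tau|\le2w$. Each causes an error $O(R)$.
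- For every other index, the tests $t\ge\tau$ and $k\le R$ agree with $u-j\ge\tau$ and $j\le R$ on the support of $\sigma_j$. The error is at most $4w$, and it is zero if $j>R$.

The total error is $O(wR)$. Finally,
$$\sum_{j=0}^u\mathbf 1[u-j\ge\tau]\,\psi(j)=\sum_{0\le j<h}\psi(j),$$
which equals $-h^+(R-h)^+$ for $h\le R$ and equals $R+1$ for $h>R$. This proves Eq. 5.

For Eq. 6, write $t'=d(z,y')$. Since $k\varphi(k)\le R^2$,
$$T_\lambda\le R^2\,\nu_{xy}\{z:k<R,\ t\in\{\tau-1,\tau\}\}+R^2\sum_{z:\,t'\ge\tau}|\mu_y(z)-\mu_{y'}(z)|.$$
The set in the first term is empty unless $u<\tau+R$. It meets the supports of $O(w)$ measures $\sigma_j$, and of none if $\tau>u+2w+1$. By Lemma 3 its mass is $O(w)E(\tau-u)$. The last sum is $O(w)E(\tau)$ by Eq. 3 applied at $y'$. □

### C. Approximation Guarantee

**Theorem 1.** *There is a universal constant $C$ with the following property. Let $G$ be $\delta$-hyperbolic with degree at most $\Delta$ and diameter $D$, where $\delta\ge1$ and $\Delta\ge2$. Let $r\ge C\omega$, and put*
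$$B=Ce^{C\omega D/r^2},\qquad A=\omega B.$$
*Then every placement $f$ of every application satisfies*
$$\mathrm{cost}(f)\le A\cdot\mathrm{OPT}+B\sum_zg_z(f).$$
*In particular, $\rho^{\rm pull}_r(G)\le C\omega\,e^{C\omega D/r^2}$.*

**Proof.** Let $K\ge20$ be a universal integer, chosen below. Put $R_0=Kw$ and $\kappa=R_0/r^2$, and assume $r\ge8R_0$. Then $\kappa r\le1/8$ and $\kappa\le1/(2w)$.

For each integer $\tau\in[R_0,D]$, put $R_\tau=\min\{\tau,r\}$ and use the rule
$$a_\tau\lambda^{\tau,R_\tau},\qquad a_\tau=e^{\kappa\tau}/R_\tau^3.$$
For processes close to their destination we add the rule
$$\lambda^0_z(x,y)=\eta\,\mathbf 1[z=y]\Big(1-\frac{d(x,y)}{8R_0}\Big)^+,\qquad\eta=\frac1{2560}.$$
Both $S$ and $T$ scale linearly with the rule. Fix $x,y$, and put $u=d(x,y)$ and $\ell=\min\{u/2,r\}$.

*The negative terms of Eq. 5.* Suppose $u\ge2R_0$. At least $\ell/5$ integers $h$ lie in $[\ell/4,\ell/2]$. For each of them, $\tau=u+1-h$ lies in $[u/2,u]$, and $\ell\le R_\tau\le2\ell$. Hence
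$$h(R_\tau-h)\ge\ell^2/8,\qquad a_\tau\ge e^{\kappa u}/(16\ell^3).$$
These terms total at most $-e^{\kappa u}/640$.

*The error terms of Eq. 5.* We have $e^{\kappa\tau}E(\tau-u)\le e^{\kappa u}$ for all $\tau$, and
$$\sum_\tau e^{\kappa\tau}E(\tau-u)\le e^{\kappa u}(1+1/\kappa+2w).$$
Using $R_\tau^{-2}\le\tau^{-2}+r^{-2}$, the error terms total at most
$$O(w)\,e^{\kappa u}\Big(\frac2{R_0}+\frac{1+1/\kappa+2w}{r^2}\Big)\le\frac{C_1}{K}\,e^{\kappa u},$$
where $C_1$ does not depend on $K$.

*The rule $\lambda^0$.* Directly from the definition,
$$S_{\lambda^0}\le\eta\Big(\frac{2u+1}{8R_0}-1\Big)\mathbf 1[u\le8R_0].$$
This is always at most $2\eta$, and it is at most $-\eta/2$ when $u<2R_0$.

Choose $K\ge20480\,C_1$. For $u\ge2R_0$, the sum of all $S_\lambda$ is at most $-1/640+C_1/K+2\eta$. For $u<2R_0$ we have $e^{\kappa u}\le2$, and the sum is at most $2C_1/K-\eta/2$. In both cases it is at most $-1/10240$.

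*The sum of the $T_\lambda$.* The rule $\lambda^0$ contributes at most $16\eta R_0=O(w)$. By Eq. 6, the other rules contribute
$$O(w)\sum_\tau\frac{e^{\kappa\tau}}{R_\tau}\Big(E(\tau-u)\,\mathbf 1[u<\tau+R_\tau]+E(\tau)\Big).$$
If $\tau\le u<\tau+R_\tau$, then $u-\tau<\ell$ and $R_\tau\ge\max\{\ell,1\}$. So the first summand, taken over $\tau\le u$, totals at most $2e^{\kappa u}$. What remains consists of two geometric series with total $O(w/R_0)\,e^{\kappa u}$. Thus $\sum_\lambda T_\lambda=O(w)\,e^{\kappa D}$.

*The sum of the maxima.* It is at most
$$\eta+\sum_{\tau=R_0}^De^{\kappa\tau}(\tau^{-2}+r^{-2})=O(e^{\kappa D}).$$

Multiply all rules by $10240$ and apply Lemma 4. Since $w=O(\omega)$ and $\kappa=O(\omega/r^2)$, the theorem follows for a sufficiently large $C$. □

For $r\ge\max\{D,C\omega\}$, pulls are unrestricted expansion moves. Theorem 1 then gives the method of [12] the ratio $O(\omega)$ on these placement problems, independently of the diameter.

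### D. Convergence

**Theorem 2.** *Under the assumptions of Theorem 1, run RPA from any placement $f_0$, activating at each step one independent, uniformly random node. After $n$ steps,*
$$\mathbb E[\mathrm{cost}(f_n)]\le A\cdot\mathrm{OPT}+e^{-n/(BN)}\,\mathrm{cost}(f_0).$$

**Proof.** Given $f_n$, the expected reduction in the next step is $\frac1N\sum_zg_z(f_n)$. By Theorem 1, this is at least $(\mathrm{cost}(f_n)-A\cdot\mathrm{OPT})/(BN)$. Hence $X_n=\mathbb E[\mathrm{cost}(f_n)]-A\cdot\mathrm{OPT}$ satisfies $X_{n+1}\le(1-1/(BN))X_n$. □

If also $r\ge\sqrt{\omega D}$, then $B=O(1)$. When $\mathrm{OPT}>0$, an average of $O(1+\log(\mathrm{cost}(f_0)/\mathrm{OPT}))$ activations per node then gives expected cost $O(\omega)\cdot\mathrm{OPT}$.

## VI. LIMITS OF LOCAL MIGRATION

The results of this section allow arbitrary regional migrations, with no restriction on computation.

### A. Hyperbolicity Is Necessary

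A closed walk of positive length is a *closed $k$-local geodesic* if, in its periodic extension, every $k$ consecutive links form a geodesic.

**Lemma 6.** *If $G$ has a closed $(2r+2)$-local geodesic, then $\rho_r^{\rm reg}(G)=\infty$.*

**Proof.** Place one real process at each position of the walk, with unit traffic between cyclically consecutive processes and no other traffic. The cost is positive and $\mathrm{OPT}=0$.

A ball of radius $r$ has diameter at most $2r$, so it contains at most $2r+1$ consecutive positions. Each maximal run of processes in the ball, together with its two neighbors outside, therefore forms a geodesic. Those neighbors do not move. By the triangle inequality, no reassignment lowers the cost of any run. □

For example, the boundary of an $n\times n$ mesh is such a walk when $n\ge2r+3$. On meshes, a finite price requires a radius proportional to the diameter.

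**Lemma 7.** *If $G$ has no closed $k$-local geodesic, where $k\ge2$, then $G$ is $O(k^2)$-hyperbolic.*

**Proof.** Let $\alpha,\beta:V\to\mathbb R$ be 1-Lipschitz. For a walk $W=(v_0,\dots,v_n)$ put
$$I(W)=\sum_{j<n}\frac{\alpha(v_j)+\alpha(v_{j+1})}2\,\big(\beta(v_{j+1})-\beta(v_j)\big).$$
For a closed walk, subtracting a constant from $\alpha$ does not change $I$. Hence $|I|\le2k^2$ for closed walks of length at most $2k$.

A longer closed walk has $k$ cyclically consecutive links that do not form a geodesic. Replacing them by a geodesic shortens the walk, and changes $I$ by its value on a closed walk of length at most $2k$. By induction, every closed walk of length $n$ satisfies
$$|I(W)|\le2k^2n. \tag{Eq. 7}$$

Let $R$ be the largest distance, over all geodesic triangles, from a node on one side to the union of the other two sides. It is standard that $G$ is $O(R+1)$-hyperbolic [17, Ch. III.H.1]. Assume $R\ge1$, and let $R$ be attained by a node $p$ on the side $[a,b]$ of a triangle with third corner $c$. Call a walk *far* if all its nodes are at distance at least $R$ from $p$. The sides $[a,c]$ and $[b,c]$ are far.

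Let $a'\in[a,p]$ be at distance $\min\{2R,d(p,a)\}$ from $p$. Choose $a''\in[a,c]\cup[b,c]$ within distance $R$ of $a'$, taking $a''=a$ if $a'=a$. A geodesic $[a',a'']$ is far. Define $b'$ and $b''$ in the same way. Then $d(p,a'')\le3R$ and $d(a'',b'')\le6R$.

We claim that a far walk of length at most $24R$ joins $a''$ to $b''$. If they lie on the same side, follow that side. If they lie on different sides and $d(a'',c)\le8R$, follow the two sides through $c$.

In the remaining case, let $e$ be the node at distance $8R$ from $a''$ along its side toward $c$. Consider the triangle formed by the subpaths $[a'',c]$ and $[b'',c]$ and a geodesic $[a'',b'']$. The node $e$ is at distance at least $2R$ from $[a'',b'']$, so it is within distance $R$ of some $e'\in[b'',c]$. Since $d(e,p)\ge5R$, the walk through $a'',e,e',b''$ is far. Its length is at most $8R+R+15R$, which proves the claim.

We obtain a closed walk of length at most $30R$ that consists of $[a',b']$ and a far walk. Take $\alpha(v)=(R-d(v,p))^+$ and $\beta(v)=d(v,a)$. The segment $[a',b']$ contributes $R^2$ to $I$, and the far walk contributes zero. Eq. 7 gives $R\le60k^2$. □

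**Theorem 3.** *Every network with $\rho^{\rm reg}_r(G)<\infty$ is $O(r^2)$-hyperbolic.*

**Proof.** Combine Lemmas 6 and 7 with $k=2r+2$. □

### B. The Exponential Dependence Is Necessary

In the next construction, a chain of processes is stretched between fixed ends and its traffic grows toward the middle. Each process would gain by approaching its heavier partners. It stays where it is because the geodesics to those partners diverge.

**Theorem 4.** *For all positive integers $b,r,D$ with $r\ge b$, there is a $3b$-hyperbolic network $G$ with degree at most 7 and diameter at most $D$ such that*
$$\rho_r^{\rm reg}(G)\ge\frac25\exp\Big(\frac{bD}{240\,r^2}\Big).$$

**Proof.** Put $r_0=\lceil r/b\rceil\le2r/b$, $\ell=2r_0+1$ and $n=\lfloor(D/b-2)/\ell\rfloor$. Then $n\ge D/(3br_0)-2$. If $n<2$, the claimed bound is below one, so assume $n\ge2$.

*The network.* First build a graph $G_0$. For $0\le j\le n$, layer $j$ consists of three nodes $(j,1),(j,2),(j,3)$ of height $j\ell$. For $j<n$ and $s\ne s'$, join $(j,s)$ to $(j+1,s')$ by a new path of $\ell$ links, along which the height rises by one per link. Then join every two nodes of equal height. The degree is at most 7.

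The distance between two nodes of $G_0$ equals their height difference if a path of strictly monotone height joins them. Otherwise it is larger by exactly one.

Obtain $G$ by subdividing each link into $b$ links. Multiply the heights by $b$ and interpolate linearly. A distance in $G$ exceeds the height difference by between $0$ and $3b$. Since the line is 0-hyperbolic, $G$ is $3b$-hyperbolic. Its diameter is at most $b(n\ell+2)\le D$.

*The application.* Put one process at each layer node. The processes in layers $0$ and $n$ are virtual, and the others are real. For $s\ne s'$, the processes at $(j,s)$ and $(j+1,s')$ exchange traffic
$$c_j=\Big(1+\frac1{4r_0}\Big)^{\min\{j,\,n-1-j\}}.$$

*Stability.* Distinct layers are at distance at least $b\ell>2r$, and there is no traffic within a layer. The effect of a regional migration is therefore the sum of the effects of moving single processes. Consider the process at $(j,s)$. First let it move to another node $v$ of $G_0$ with height $j\ell+k$, where $|k|\le2r_0$. We measure distances in $G_0$.

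If $k=0$, then $v=(j,s')$ with $s'\ne s$. The distance to the partner at $(j+1,s')$ increases, and no distance to a partner decreases.

If $k>0$, then $v$ has a monotone path to only one node of layer $j+1$. One of the two partners in that layer is thus at distance $\ell-k+1$. The cost changes by at least
$$2kc_{j-1}-2kc_j+c_j\ \ge\ c_j\Big(1-\frac{4r_0}{4r_0+1}\Big)>0.$$
The case $k<0$ is symmetric.

Any other destination within distance $2r$ in $G$ is interior to a subdivided link. Each end of that link is either $(j,s)$ or a node of the kind just considered. The distance to each partner is concave along the link, so this move also increases the cost. The placement is stable.

*The ratio.* The placement costs $6b\ell\sum_jc_j$. Putting all real processes on one node of layer $0$ costs at most $6b(n\ell+2)\le12bn\ell$. The mean of $\min\{j,n-1-j\}$ over $0\le j<n$ is at least $(n-2)/4$, and $\ln(1+1/(4r_0))\ge1/(5r_0)$. By Jensen's inequality, the ratio is at least
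$$\frac12\exp\Big(\frac{n-2}{20r_0}\Big)\ge\frac12\exp\Big(\frac{D}{60br_0^2}-\frac15\Big)\ge\frac25\exp\Big(\frac{bD}{240r^2}\Big).\qquad\square$$

### C. The Dependence on the Degree Is Necessary

We use two known facts.

- For every $g$, there is a connected 5-regular graph of girth at least $g$ with $2^{O(g)}$ vertices [22].
- The *horoball* over a connected graph $H$ has nodes $(v,j)$ for $v\in V(H)$ and $j\ge0$. It joins $(v,j)$ to $(v,j+1)$, and it joins $(v,j)$ to $(v',j)$ when $0<d_H(v,v')\le2^j$. It is $\delta_0$-hyperbolic for a universal constant $\delta_0$ [21].

**Theorem 5.** *For every $r\ge1$, there is a $\delta_0$-hyperbolic network $G$ with at most $2^{2^{O(r)}}$ nodes and $\rho^{\rm reg}_r(G)=\infty$.*

**Proof.** Put $M=2r\cdot2^r$, and take $H$ as above with girth at least $2M+2$. Let $G$ consist of levels $0,\dots,\lceil\log_2\mathrm{diam}(H)\rceil$ of its horoball. The top level is a clique, so projecting all higher levels onto it does not increase distances. Hence $G$ is an isometric subgraph and is $\delta_0$-hyperbolic. It has the claimed size.

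Use $H$ as the application graph, with unit traffic, and place process $v$ at $(v,0)$. The cost is positive and $\mathrm{OPT}=0$.

Let a regional migration move a nonempty set $U$ of processes. A path of length at most $2r$ between level-zero nodes never rises above level $r$. So $U$ has diameter at most $M$ in $H$. By the girth condition, it spans $e\le|U|-1$ edges. Each of these edges shortens by at most one.

Suppose $v\in U$ has $b_v$ neighbors outside $U$. Since $H$ has no cycle of length at most four, the new host of $v$ is within distance one of the host of at most one of them. These $b_v$ edges therefore lengthen in total by at least $b_v-2$. As $\sum_vb_v=5|U|-2e$, the cost increases by at least $3(|U|-e)>0$. □

Since the degree is less than the number of nodes, the radius $O(\log\log\Delta)$ that Theorem 1 requires at constant hyperbolicity has the right order in the worst case.

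### D. Consequences

**Corollary 1.** *For a family of networks of bounded degree, the following are equivalent:*

*(a) the hyperbolicity is bounded over the family;*

*(b) for some fixed $r$, every member has $\rho_r^{\rm pull}<\infty$;*

*(c) for some fixed $r$, every member has $\rho_r^{\rm reg}<\infty$.*

**Proof.** Theorem 1 shows that (a) implies (b), and (b) implies (c) by definition. Theorem 3 shows that (c) implies (a). □

**Corollary 2.** *Fix $\delta\ge3$ and $\Delta\ge7$. There is a constant $C'$ such that, for all $r\ge C'$ and $D\ge1$, the largest price of locality over $\delta$-hyperbolic networks of degree at most $\Delta$ and diameter at most $D$ lies between*
$$\tfrac25\,e^{D/(240r^2)}\qquad\text{and}\qquad C'e^{C'D/r^2}.$$
*This holds for pulls and for regional migrations. In this range of $r$, the price stays bounded as $D$ grows if and only if $r=\Omega(\sqrt D)$.*

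**Proof.** Apply Theorem 1, and Theorem 4 with $b=1$. □

## VII. CONCLUSIONS

We studied when beneficial local migrations lead to a good placement on networks other than trees. At bounded degree, a fixed radius gives a finite guarantee exactly on families of bounded hyperbolicity. The worst-case loss on such networks is exponential in $D/r^2$. Single-destination migrations computed by a minimum cut attain this order, and arbitrary rearrangements of a ball do not improve it.

Two quantitative gaps remain when $\delta$ grows at bounded degree. The least radius with finite price is known only to lie between order $\sqrt\delta$ and order $\delta\log(2\delta)$, where $\delta\ge1$ is the hyperbolicity. The exponents in Theorems 1 and 4 also differ by a factor $O(\log(2\delta))$. We have not optimized the constants. Node capacities are outside our model, and our lower bounds do not cover algorithms that accept cost increases or optimize a surrogate cost.
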